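# Exact Group Envy-freeness for Uniformly Random Goods and Chores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when indivisible items can be allocated so that no group of agents envies another group of the same size, without removing any item. We consider $n$ agents and $m=qn+r$ goods, where $0\le r<n$, with additive utilities drawn independently and uniformly from $[0,1]$. Group envy-freeness (GEF) implies envy-freeness and Pareto-optimality, which are known to be jointly attainable from order $n\log n$ goods onwards. We show that the corresponding number for GEF is of order $n^2$. With high probability, a GEF allocation exists whenever $m\ge(1/2+\varepsilon)n^2$, and none exists for most $m$ below a small multiple of $n^2$. Below this threshold, existence depends on how the remainder compares with the quotient. For $n^{2/3+\varepsilon}\le q=o(n)$, with high probability a GEF allocation exists if $r\le(1-\varepsilon)q$ and does not exist if $(1+\varepsilon)q\le r\le(1-\varepsilon)n$. For uniformly random chores, order $n\log n$ items suffice.

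## 1 Introduction

Envy-freeness (EF) and Pareto-optimality (PO) are the standard requirements of fairness and efficiency in the allocation of resources. *Group envy-freeness* (GEF), due to Berliant et al. (1992), contains both. It requires that no group of agents can obtain a Pareto improvement by taking the items of a group of the same size and redistributing them.

With indivisible items, a GEF allocation may not exist. Aziz and Rey (2019) therefore study its relaxation up to one item (GEF1), following the work of Conitzer et al. (2019) on groups of arbitrary sizes. The usual counterexample has two agents and one good, and says little about larger instances. For individual envy-freeness, the relaxation is in fact rarely needed: under random utilities, order $n\log n$ goods suffice for an allocation among $n$ agents that is exactly EF and PO (Dickerson et al., 2014).

In this paper, we ask whether the same is true of GEF. *How many random items does it take before the "up to one item" can be dropped?*

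**Contributions.** We draw additive utilities independently and uniformly from $[0,1]$ for goods, and from $[-1,0]$ for chores. Write the number of items as $m=qn+r$ with $0\le r<n$. For a fixed small $\varepsilon>0$, a sufficiently small $\delta=\delta(\varepsilon)>0$ and a large absolute constant $C$, the following hold with high probability.

| Items | Assumptions | GEF allocation | Result |
|---|---|---|---|
| Chores | $m\ge Cn\ln n$ | exists | Theorem 1 |
| Goods | $q\ge(1/2+\varepsilon)n$ | exists | Theorem 2 |
| Goods | $r\le(1-\varepsilon)q$ and $q\ge n^{2/3}\ln^Cn$ | exists | Theorem 2 |
| Goods | $r=0$ and $q\ge\ln^Cn$ | exists | Theorem 2 |
| Goods | $(1+\varepsilon)q\le r\le(1-\varepsilon)n$ and $\ln^Cn\le q\le\delta n$ | does not exist | Theorem 3 |

The number of goods from which GEF allocations are likely to exist is therefore $\Theta(n^2)$, almost a factor $n$ more than for EF and PO together. Moreover, where the ranges of $q$ in the third and fifth rows overlap, there is a sharp transition at $r=q$.

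The intuition for this transition is as follows. In a balanced allocation, $r$ agents hold one extra good. Suppose that $r$ other agents take their goods. Each good then loses about $1/r$ in value, because it can go only to the best of $r$ candidates. Each newcomer thus gains one good and loses about $q/r$, which is profitable when $r>q$.

Two difficulties separate this intuition from a proof. For non-existence, the allocation is chosen with knowledge of the utilities and need not be balanced. For existence, the two groups may overlap, so that a single newcomer can trade with almost everybody.

Longer proofs are outlined in the text and given in full in the appendix.

## 2 Related Work

Fairness between coalitions goes back to Schmeidler and Vind (1972) and Varian (1974), who related it to competitive equilibria. Berliant et al. (1992) studied GEF for a divisible resource. Conitzer et al. (2019) defined group-fairness, which also compares groups of different sizes, and showed that two relaxations of it can always be met for additive goods. Aziz and Rey (2019) defined GEF1 for goods and chores, gave algorithms for identical and for ternary symmetric utilities, and proved that testing it is coNP-complete. Aleksandrov and Walsh (2018) studied a different notion based on interpersonal comparisons.

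Dickerson et al. (2014) showed that giving each random good to the agent who values it most is likely to be EF when $m=\Omega(n\log n)$. Manurangsi and Suksompong (2020, 2021) discovered the role of divisibility. For EF, $m\ge2n$ suffices if $n$ divides $m$, while the threshold for arbitrary remainders is $\Theta(n\log n/\log\log n)$. For chores, $m\ge 2n$ always suffices (Manurangsi and Suksompong, 2025). These results are the closest to ours. Bai and Gölz (2022) obtained EF and PO for asymmetric agents through agent-specific multipliers that balance the allocation, and the shifts in our Lemma 2 play a similar role. Recent work treats non-additive utilities (Manurangsi, 2026) and subsidies (Wu, 2026).

Random utilities have also been considered for groups whose members consume a common bundle (Manurangsi and Suksompong, 2017; Gölz et al., 2026). In those models, items are not redistributed within a group. We are not aware of earlier results on GEF under random utilities.

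## 3 Preliminaries

Let $\mathcal N$ be a set of $n$ agents and $\mathcal O$ a set of $m$ items. Agent $i$ has utility $u_i(o)$ for item $o$. Every function on items is extended additively to sets of items. An allocation $\pi$ is a partition of $\mathcal O$ into bundles $(\pi_i)_{i\in\mathcal N}$, and we write $\pi_T=\bigcup_{i\in T}\pi_i$.

**Definition 1 (Group envy-freeness).** A *witness* against $\pi$ consists of groups $S,T\subseteq\mathcal N$ with $|S|=|T|\ne0$ and a partition $(\pi'_i)_{i\in S}$ of $\pi_T$ such that $u_i(\pi'_i)\ge u_i(\pi_i)$ for all $i\in S$, with at least one strict inequality. The groups may overlap. An allocation is GEF if there is no witness against it.

We speak of *random goods* when the $u_i(o)$ are independent and uniform on $[0,1]$, and of *random chores* when they are independent and uniform on $[-1,0]$. For goods, we call $\ell_i(o)=1-u_i(o)$ the *loss* of $i$ on $o$. Almost surely, all losses lie strictly between 0 and 1. We set
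$$m=qn+r\quad(0\le r<n),\qquad c=q/n,\qquad \rho=r/n,\qquad x^+=\max\{x,0\}.$$

Throughout, $\varepsilon\in(0,1/10]$ is fixed and $C$ is a sufficiently large absolute constant. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$, uniformly over the admissible $m$. Implicit constants may depend on $\varepsilon$. The notation $\tilde O$ also hides an absolute power of $\ln n$.

We use the inequalities of Chernoff, Hoeffding and Bernstein, the last one also for variables with exponential tails. One form recurs. Suppose that $m$ independent variables are bounded by $Y$ in absolute value, and each is non-zero with probability at most $p$. Then, with probability at least $1-2e^{-t}$, their sum differs from its mean by
$$O\big(Y(\sqrt{mpt}+t)\big).\tag{1}$$

## 4 A price criterion for goods and chores

In this section, we give a sufficient condition for GEF and apply it to chores. It is the classical argument for competitive allocations (Varian, 1974), with one addition: an item whose owner is outside the envious group is worth only its second price.

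**Lemma 1.** *Let $\lambda_i>0$ be weights, and let $\pi$ give every item $o$ to an agent maximizing $\lambda_iu_i(o)$. Let $p(o)$ be this maximum, and let $p'(o)$ be the maximum over the agents other than the owner. If $p'(\pi_a)\le p(\pi_b)$ for all agents $a,b$, then $\pi$ is GEF.*

*Proof.* A witness would give
$$p(\pi_S)<\sum_{i\in S}\lambda_iu_i(\pi'_i)\le p(\pi_{S\cap T})+p'(\pi_{T\setminus S})\le p(\pi_S),$$
where the last step pairs the agents of $T\setminus S$ with those of $S\setminus T$. ∎

**Theorem 1.** *For random chores with $m\ge Cn\ln n$, the allocation that gives each chore to the agent who dislikes it least is w.h.p. GEF.*

*Proof.* Take $\lambda_i=1$. Both $-np(\pi_i)$ and $-np'(\pi_i)$ are sums of $m$ independent terms. Each term is non-zero with probability $1/n$ and, given that, has an exponential tail. The two sums have means $m/(n+1)$ and $2m/(n+1)$. By Bernstein's inequality, each is within 10% of its mean except with probability $e^{-\Omega(m/n)}$. A union bound over the agents and Lemma 1 conclude the proof. ∎

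## 5 The Weighted Flow Algorithm

For goods, first and second prices are both close to 1, so that bundle sizes matter. Our algorithm makes the sizes as equal as possible. When there are few goods, it also lowers the priority of the agents who receive an extra good. Their bundles then consist of goods that the others value less, and the extra good is just cancelled by their larger losses.

> **Algorithm 1: The Weighted Flow Algorithm**
>
> **Input:** Goods, with $(q,r)$ satisfying one of the conditions of Theorem 2.
>
> 1. Let $R$ be the first $r$ agents. Set the quota $k_i=q+1$ for $i\in R$, and $k_i=q$ otherwise.
> 2. If $c>3/2$, set the costs $\kappa_i(o)=-n\ln u_i(o)$ and go to step 5.
> 3. Set $\sigma=c$ if $c<1/2+\varepsilon$ and $r>0$, and $\sigma=1$ otherwise. Set $w=\frac{\sigma-\rho}{1-\rho}$ and $\theta=\frac{-\ln\sigma}{1-\rho}$.
> 4. Set $\kappa_i(o)=n\ell_i(o)$ for $i\notin R$, and $\kappa_i(o)=\theta+wn\ell_i(o)$ for $i\in R$.
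> 5. By a minimum cost flow, return an allocation $\pi$ minimizing $\sum_i\kappa_i(\pi_i)$ subject to $|\pi_i|=k_i$ for all $i$.

The constant $\theta$ does not affect the output. It is chosen so that giving each good to its cheapest agent nearly meets the quotas. We first show that small shifts of the costs then meet them exactly.

**Lemma 2.** *Let $q\ge\ln^Cn$, and suppose that the costs of a single good satisfy the following.*

1. *For every $i$, we have $m\cdot\Pr(i\text{ is cheapest})=k_i+\tilde O(\sqrt q)$.*
2. *For all $i\ne j$ and $0<\eta\le1$, with probability $\Omega(\eta/n^2)$ agent $i$ is cheapest, $j$ is second, and their costs differ by less than $\eta$.*

*Then there is a deterministic $\Delta=\tilde O(q^{-1/2})$ such that w.h.p. there are shifts $\alpha_i\in[0,\Delta]$ for which $\pi$ gives every good to an agent minimizing $\kappa_i(o)+\alpha_i$.*

*Sketch of the proof.* The shifts are dual variables of the flow problem. If they were far apart, they would move more goods than are needed to correct the bundle sizes. ∎

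This already settles the case of many goods.

**Lemma 3.** *If $c>3/2$, then $\pi$ is w.h.p. GEF.*

*Proof.* The costs are independent exponential variables of mean $n$. Let $y_1(o)<y_2(o)$ be the two smallest costs of $o$. Then $y_1$ and $y_2-y_1$ are exponential with means $1$ and $n/(n-1)$. They are independent of each other and of the agents attaining them. Hence Lemma 2 applies, and $\pi$ has the form required in Lemma 1 with $\lambda_i=e^{-\alpha_i/n}$.

We have $p(o)\ge1-(y_1(o)+\Delta)/n$. If the owner of $o$ is its cheapest agent, we also have $p'(o)\le e^{-y_2(o)/n}$. Moreover, $\pi_i$ contains all goods for which $i$ is cheapest by a margin above $0.01$, and contains only goods with $\kappa_i\le y_1+0.01$. Applying Bernstein's inequality to the sums over these two sets gives, w.h.p. for all $i$,
$$p(\pi_i)\ge q-1.1c\qquad\text{and}\qquad p'(\pi_i)\le q+1-1.9c.$$
Since $0.8c>1$, Lemma 1 applies. ∎

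From now on we assume $c\le3/2$. The inputs then fall under three cases:

- **(I)** $\sigma=1$ and $c\ge1/2+\varepsilon$;
- **(II)** $\sigma=c<3/5$, $\;0<r\le(1-\varepsilon)q$ and $q\ge n^{2/3}\ln^Cn$;
- **(III)** $\sigma=1$, $\;r=0$ and $q\ge\ln^Cn$.

If $\sigma=1$, then $w=1$ and $\theta=0$. Put $\Lambda=\sigma/w$. In all three cases,
$$nw\ge\varepsilon q,\qquad 1\le\Lambda\le1/\varepsilon,\qquad \theta=O(\ln n),\qquad \tilde O\big(\sqrt q/(nw)\big)=o(c).\tag{2}$$
The last estimate is the reason for the exponent $2/3$ in case (II).

**Lemma 4.** *In cases (I)–(III), the conditions of Lemma 2 hold. Moreover, w.h.p. every $i\in R$ satisfies*
$$\sum_{o\in\pi_i}(\kappa_i(o)-\theta)=q/\Lambda+\tilde O(\sqrt q),\qquad \ell_i(\pi_i)=c/\sigma+o(c),\tag{3}$$
*and every $i\notin R$ satisfies*
$$\sum_{o\in\pi_i}(\kappa_i(o)-\theta)^+=qw/\Lambda+\tilde O(\sqrt q),\qquad \ell_i(\pi_i)\le c+o(c),\tag{4}$$
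$$\sum_{o\in\pi_i}\big(2\kappa_i(o)-(\kappa_i(o)-2)^+\big)\le(2-e^{-2})q+\tilde O(\sqrt q).\tag{5}$$

*Sketch of the proof.* We compute these sums for the allocation that gives every good to its cheapest agent. The shifts change each bundle by only $\tilde O(\sqrt q)$ goods. ∎

The next lemma will determine the size of every bundle in a witness.

**Lemma 5.** *In cases (I)–(III), w.h.p. every agent $i$ and every set $X$ with $u_i(X)\ge u_i(\pi_i)$ satisfy $|X|\ge k_i$. If in addition $X\cap\pi_i=\emptyset$, then $|X|\ge q+1$.*

*Proof.* By (1), w.h.p. for all $i$ and $t\in\{1,2\}$,
$$\sum_{o\in\mathcal O}(t-n\ell_i(o))^+=t^2q/2+\tilde O(\sqrt q).$$
Since $n\ell_i\ge1-(1-n\ell_i)^+$, any $k_i-1$ goods have total loss at least $c/2-o(c)$. So a set of fewer than $k_i$ goods is worth at most $k_i-1-c/2+o(c)$. On the other hand, both $c$ and $c/\sigma$ are at most $1+c/3$. By (3) and (4), $u_i(\pi_i)\ge k_i-1-c/3-o(c)$. This proves the first statement.

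For the second, it remains to consider $i\notin R$ and a set $X$ of $q$ goods disjoint from $\pi_i$. Summing the identity $\kappa_i=2-(2-\kappa_i)^++(\kappa_i-2)^+$ over $X\cup\pi_i$ gives
$$\kappa_i(X)+\kappa_i(\pi_i)\ge2q+\sum_{o\in\pi_i}(\kappa_i(o)-2)^+-\tilde O(\sqrt q).$$
By (5), $\kappa_i(X)-\kappa_i(\pi_i)\ge e^{-2}q-\tilde O(\sqrt q)>0$. Hence $u_i(X)<u_i(\pi_i)$. ∎

We now come to the main idea. If we let an agent of $S\setminus T$ keep her old bundle next to her new one, she holds the goods of two agents. We give her new costs under which she is about as likely to be cheapest as those two agents together.

Let $A\subseteq R$ and $B\subseteq\mathcal N\setminus A$ have the same size $d\ge1$. The *merged costs* are $\kappa^*_i=\kappa_i$ for $i\notin A\cup B$, and
$$\kappa_b^*(o)=\begin{cases}\theta+\frac12(\kappa_b(o)-\theta)&\text{if }b\in B\cap R,\\[2pt] \kappa_b(o)-\frac{1}{1+w}(\kappa_b(o)-\theta)^+&\text{if }b\in B\setminus R.\end{cases}$$

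**Lemma 6.** *In cases (I) and (II), w.h.p. the following holds for all such $A$ and $B$. Every allocation $\pi^*$ of $\mathcal O$ to $\mathcal N\setminus A$ with $|\pi^*_b|=k_b+q+1$ for $b\in B$, and $|\pi^*_i|=k_i$ otherwise, satisfies*
$$\sum_{i\notin A}\kappa^*_i(\pi^*_i)\ge\sum_{i\in\mathcal N}\kappa_i(\pi_i)-\tilde O(d\sqrt q).$$

*Sketch of the proof.* The smallest merged cost of a good has almost the same distribution as its smallest original cost. The two differ on only $O(dq)$ goods. The resulting concentration is strong enough for a union bound over $A$ and $B$. ∎

**Theorem 2.** *For random goods, the Weighted Flow Algorithm returns w.h.p. a GEF allocation under each of the following conditions:*

- *(a) $q\ge(1/2+\varepsilon)n$;*
- *(b) $r\le(1-\varepsilon)q$ and $q\ge n^{2/3}\ln^Cn$;*
- *(c) $r=0$ and $q\ge\ln^Cn$.*

*Proof.* By Lemma 3, we may assume that we are in one of the cases (I)–(III). Suppose that $(S,T,\pi')$ is a witness. An agent outside $S\cup T$ can be added to both groups with her own bundle, so we assume $S\cup T=\mathcal N$. Let $A=T\setminus S$ and $B=S\setminus T$, both of size $d$.

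By Lemma 5, each $i\in S\cap T$ receives at least $k_i$ goods in $\pi'$, and each $b\in B$ receives at least $q+1$. But $|\pi_T|\le\sum_{i\in S\cap T}k_i+d(q+1)$. All these bounds are therefore tight, and $A\subseteq R$.

If $d=0$, then $\pi'$ meets the quotas and is strictly cheaper than $\pi$, which is impossible. This completes case (III), where $R$ is empty.

Let $d\ge1$. Apply Lemma 6 with $\pi^*_b=\pi_b\cup\pi'_b$ for $b\in B$ and $\pi^*_i=\pi'_i$ for $i\in S\cap T$. The agents of $S\cap T$ keep their bundle sizes and are no worse off, so their costs do not increase. Using (3) for the agents of $A$ and averaging over $B$, we find $b\in B$ with
$$\kappa^*_b(\pi'_b)-(q+1)\theta\ \ge\ \kappa_b(\pi_b)-\kappa^*_b(\pi_b)+q/\Lambda-\tilde O(\sqrt q).\tag{6}$$

Suppose first that $b\in R$. Then (6) says that $\frac12\kappa_b(\pi'_b)\ge\frac12\kappa_b(\pi_b)+q/\Lambda-\tilde O(\sqrt q)$. Both bundles have $q+1$ goods, so $b$ is strictly worse off, a contradiction.

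Suppose now that $b\notin R$. For every good, $\kappa^*_b-\theta\le\frac{w}{1+w}(n\ell_b-\theta)$. Hence (4) and (6) give
$$\frac{w}{1+w}\big(n\ell_b(\pi'_b)-(q+1)\theta\big)\ge\frac{qw}{\Lambda(1+w)}+\frac q\Lambda-\tilde O(\sqrt q).$$
Since $b$ gains one good and is no worse off, we also have $\ell_b(\pi'_b)\le1+\ell_b(\pi_b)\le1+c+o(c)$. Combining the two bounds and using (2), we obtain
$$c\theta+\frac{c(1+2w)}{\sigma}\le1+c+o(c).\tag{7}$$
In case (I), this reads $2c\le1+o(1)$, which is false. In case (II), it reads $\theta+2w/\sigma\le1+o(1)$. This is false as well, because for $\sigma\le3/5$,
$$\theta+w=1+\frac{-\ln\sigma-(1-\sigma)}{1-\rho}>1.1.$$
Hence there is no witness. ∎

## 6 Non-existence of group envy-free allocations

In this section, we construct a witness against every allocation. We set $\mu=\varepsilon/4$ and assume $\ln^Cn\le q\le\delta n$, where $\delta=\delta(\varepsilon)>0$ is sufficiently small. As the allocation may depend on the utilities, we need statements that hold for all sets of goods at once.

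The first says that slightly more than $q$ agents can share goods at a loss of less than one good each.

**Lemma 7.** *Let $s=\lceil(1+\varepsilon/2)q\rceil$. W.h.p., for every set $P$ of at least $\mu n$ agents, there is a set $Z$ of at most $\ln n$ goods with the following property. Every set of $s(q+1)$ goods outside $Z$ can be divided among some $s$ agents of $P$ so that each has utility above $q$.*

*Sketch of the proof.* Split $P$ into many groups of slightly more than $s$ agents. The groups have independent utilities, so no set of goods is atypical for all of them. In a group for which it is typical, give each agent $q+1$ slots whose tolerances for loss add up to less than 1. After a few agents are discarded, Hall's theorem matches the goods to the slots. ∎

The second lemma deals with unbalanced allocations. It says that, up to rounding, a large set of goods can be shared with little waste among any agents.

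**Lemma 8.** *W.h.p. the following holds for every non-empty group $S$ and every set $X$ of at least $\mu m$ goods. If targets $v_i\in[0,3q]$ satisfy $\sum_{i\in S}v_i\le|X|-\mu n$, then $X$ can be divided among $S$ so that each agent $i$ has utility at least $v_i-1$.*

*Sketch of the proof.* By duality, a fractional division exists if every weighted sum of the targets can be attained. This follows from a bound on the number of goods that all agents value little. Rounding costs each agent at most one good. ∎

**Theorem 3.** *For every $\varepsilon\in(0,1/10]$ there is $\delta>0$ such that, for random goods with*
$$\ln^Cn\le q\le\delta n\qquad\text{and}\qquad(1+\varepsilon)q\le r\le(1-\varepsilon)n,$$
*w.h.p. no allocation is GEF.*

*Proof.* Assume the conclusions of Lemmas 7 and 8. Let $\pi$ be any allocation, and let $P$ be the set of agents with at most $q$ goods.

Suppose first that $|P|\ge\mu n$. Take $Z$ from Lemma 7, and consider the integers $t_j=|\pi_j\setminus Z|-q$. Their sum is at least $r-\ln n\ge s$. Let $T$ consist of $s$ agents with the largest $t_j$. Either all of them have $t_j\ge1$, or all other agents have $t_j\le0$. In both cases $\sum_{j\in T}t_j\ge s$, so $\pi_T\setminus Z$ contains $s(q+1)$ goods.

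Lemma 7 divides these goods among a group $S\subseteq P$ of size $s$, giving each member more than $q\ge u_i(\pi_i)$. Distributing the rest of $\pi_T$ arbitrarily among $S$ yields a witness.

Suppose now that $|P|<\mu n$. Order the agents by bundle size, and let $S$ and $T$ be the first and the last $\lceil\mu n\rceil$ of them. Then $P\subseteq S$ and $|\pi_T|\ge\mu m$. Every bundle in $T$ has at least $q+1$ goods and is at least as large as every bundle in $S$. Hence
$$|\pi_T|-|\pi_S|\ge\sum_{i\in P}(q+1-|\pi_i|)\ge n(q+1)-m=n-r\ge4\mu n.$$
Each bundle in $S$ has at most $m/(n-|S|)\le2q$ goods. The targets $v_i=|\pi_i|+2$ thus satisfy the conditions of Lemma 8 with $X=\pi_T$. Every $i\in S$ obtains at least $|\pi_i|+1>u_i(\pi_i)$, and we have a witness. ∎

In both witnesses, every member of $S$ is strictly better off. Theorem 3 also rules out exact group-fairness in the sense of Conitzer et al. (2019), which implies GEF.

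**Corollary 1.** *Consider random goods.*

1. *W.h.p. a GEF allocation exists for each $m\ge(1/2+\varepsilon)n^2$, and there are values $m=\Omega(n^2)$ for which w.h.p. none exists.*
2. *If $m$ is drawn uniformly from $\{1,\dots,M\}$, where $n\ln^{C+1}n\le M=o(n^2)$, then the probability that a GEF allocation exists tends to 0.*

*Proof.* For the first statement, use Theorem 2(a) with $\varepsilon/2$, and Theorem 3 with $q=\lfloor\min\{\delta,1/4\}n\rfloor$ and $r=\lfloor n/2\rfloor$. For the second, the conditions of Theorem 3 hold with probability $1-\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. ∎

## 7 Conclusions

We have shown that, for uniformly random goods, the threshold for exact group envy-freeness is quadratic in the number of agents. Below it, the relaxation to GEF1 is needed for most numbers of goods, even where EF and PO can be achieved together. Random chores do not have this difficulty.

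Several questions remain. We have proved that the constant $1/2$ in Theorem 2(a) is sufficient, but not that it is optimal. Our results do not cover $0<r\le q$ when $q$ is below about $n^{2/3}$, nor remainders $n-o(n)$ below the quadratic threshold. It would also be interesting to treat other distributions, and to find the threshold for groups of different sizes.

# Appendix

## A The Weighted Flow Algorithm

We write $\pi^0$ for the allocation that gives every good to its cheapest agent.

### A.1 Proof of Lemma 2

By duality for the transportation problem, there are real shifts $\alpha_i$ such that $\pi$ gives each good to a minimizer of $\kappa_i(o)+\alpha_i$. Adding a constant to all shifts changes nothing, so it suffices to bound their range.

By condition 1 and Chernoff's bound, w.h.p. $\big||\pi^0_i|-k_i\big|\le D$ for all $i$, where $\ln n\le D=\tilde O(\sqrt q)$. Let $\eta=KD/q\le1$ for a large constant $K$.

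Consider a partition $\mathcal N=U\cup V\cup W$ with $j=\min\{|U|,|W|\}\ge1$ and $|V|\le j$. Call a good *contested* if its cheapest agent is in $U$, its second is in $W$, and their costs differ by less than $\eta$. The larger of $U$ and $W$ has at least $n/3$ agents. By condition 2, the expected number of contested goods is $\Omega(\eta qj)$, which is at least $100Dj$ for large $K$. Their number thus exceeds $2Dj$ except with probability $n^{-10j}$. For each $j$ there are at most $2(n+1)^{2j}$ such partitions, so w.h.p. this holds for all of them.

For a real $t$, take
$$W=\{i:\alpha_i\le t\},\qquad V=\{i:t<\alpha_i\le t+\eta\},\qquad U=\{i:\alpha_i>t+\eta\}.$$
From $\pi^0$ to $\pi$, no good enters $U$, and every contested good leaves $U$. The net number of goods leaving $U$ is at most $D\min\{|U|,|V|+|W|\}$. If $U$ and $W$ were non-empty and $|V|\le j$, this would be at most $2Dj$, a contradiction. Hence $|V|\ge\min\{|U|,|W|\}$ for every $t$.

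Let $t_0$ be the smallest number such that at least $n/2$ shifts are at most $t_0$. For $t\ge t_0$, the number of shifts above $t+\eta$ is at most half the number above $t$. For $t+\eta<t_0$, the number of shifts at most $t$ is at most half the number at most $t+\eta$. All shifts are therefore within $\eta(\log_2n+2)=\tilde O(q^{-1/2})$ of $t_0$. ∎

### A.2 Proof of Lemma 4

*The distribution of the costs.* Let $Y=\ln^2n$. For $0\le y\le Y+1$, we have $\Pr(\kappa_i(o)\le y)=\tau_i(y)$, where
$$\tau_i(y)=\frac yn\quad(i\notin R),\qquad\tau_i(y)=\tau_R(y):=\frac{(y-\theta)^+}{nw}\quad(i\in R).$$
Define these functions by the same formulas for all $y\ge0$, and put
$$H(y)=\sum_i\tau_i(y)=(1-\rho)y+\frac\rho w(y-\theta)^+,\qquad F(y)=e^{-H(y)}.$$
The function $H$ is convex, and its slope lies between $2/5$ and $\Lambda$. Above $\theta$ the slope equals $\Lambda$, and $F(\theta)=\sigma$. Hence
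$$\int_0^\theta F=1-w,\qquad\int_\theta^\infty F=w,\qquad\int_\theta^\infty(y-\theta)F(y)\,dy=\frac w\Lambda.\tag{8}$$
Let $f_i=n\tau_i'F$. Thus $f_i=F$ for $i\notin R$, and $f_i=\mathbf 1_{y>\theta}F/w$ for $i\in R$. By (8), every $f_i$ is a probability density.

For $y\le Y+1$, (2) gives $\tau_j(y)=\tilde O(1/q)$ and $H(y)=\tilde O(1)$. So $\prod_j(1-\tau_j(y))=(1+\tilde O(1/q))F(y)$, and this remains true if one or two factors are omitted. The smallest cost of a good exceeds $Y$ with probability at most $e^{-2Y/5}$. Since $m=O(n^2)$, w.h.p. this happens for no good, and the contribution of costs above $Y$ to the expectations below is negligible.

*The conditions of Lemma 2.* The probability that $i$ is cheapest with a cost in $dy$ is $(1+\tilde O(1/q))f_i(y)\,dy/n$ for $y\le Y$. This gives condition 1.

The probability in condition 2 is at least a constant times
$$\int_0^{Y}\tau_i'(y)\,\big(\tau_j(y+\eta)-\tau_j(y)\big)\,F(y+\eta)\,dy.$$
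If $i,j\notin R$, the interval $[0,1]$ contributes $\Omega(\eta/n^2)$. Otherwise, the interval $[\theta,\theta+1]$ contributes $\Omega(\sigma\eta/(n^2w))$, which suffices because $\sigma\ge w$.

*The bundles.* Let $z_i(o)=\min_{j\ne i}\kappa_j(o)$. A good in exactly one of $\pi_i$ and $\pi^0_i$ satisfies $|\kappa_i(o)-z_i(o)|\le\Delta$. The density of $z_i$ is $O(F)$ on $[0,Y+1]$, and $F$ changes by a bounded factor over a unit interval. So this event has probability $O(\Delta)\int\tau_i'F=O(\Delta/n)$. W.h.p., for every $i$, the two bundles therefore differ in $\tilde O(\sqrt q)$ goods, each of cost at most $Y+\Delta$ to $i$.

Applying (1) to $\pi^0$, we conclude that w.h.p.
$$\sum_{o\in\pi_i}\varphi(\kappa_i(o))=q\int_0^\infty\varphi f_i+\tilde O(\sqrt q)$$
for all $i$ and for the three functions $\varphi(y)=(y-\theta)^+$, $\varphi(y)=y$ and $\varphi(y)=2y-(y-2)^+$. The first function, together with (8) and (2), yields (3) and the first part of (4).

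Finally, $H(y)-y$ is convex and vanishes at 0. So $F(y)-e^{-y}$ changes sign at most once, from positive to negative, and its integral is 0. It follows that $\int\varphi F\le\int\varphi(y)e^{-y}dy$ for non-decreasing $\varphi$. For the last two functions, the right side equals $1$ and $2-e^{-2}$. This gives the second part of (4), and (5). ∎

### A.3 Proof of Lemma 6

We keep the notation of A.2. Fix $A$ and $B$. By the definition of the merged costs,
$$\Pr(\kappa^*_b(o)\le t)=\tau_b(t)+\tau_R(t)\qquad(b\in B,\ 0\le t\le Y+1).$$
In particular, the distribution functions of the merged costs also add up to $H$.

Let $y(o)=\min_{i\in\mathcal N}\kappa_i(o)$ and $y^*(o)=\min_{i\notin A}\kappa^*_i(o)$. For $t\le Y$,
$$\frac{\Pr(y^*>t)}{\Pr(y>t)}=\prod_{b\in B}\frac{1-\tau_b(t)-\tau_R(t)}{(1-\tau_b(t))(1-\tau_R(t))}\ge1-\tilde O(d/q^2).$$
Put $D(o)=\min\{y^*(o),Y\}-\min\{y(o),Y\}$. Integrating over $t$, and using $q\ge n^{2/3}$, we get
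$$\mathbb E\sum_oD(o)\ge-\tilde O(dn/q)\ge-\tilde O(d\sqrt q).$$

Call a good *relevant* if $\kappa_i(o)\le y(o)+\Delta$ for some $i\in A\cup B$, or $\kappa^*_b(o)\le y^*(o)+\Delta$ for some $b\in B$. Under either system of costs and for $t\le Y$, all agents but a given one have cost at least $t-\Delta$ with probability $O(F(t))$. Since $\int\tau_i'F=\int\tau_R'F=1/n$, a good is relevant with probability $O(d/n)$. If it is not relevant, both minima are attained outside $A\cup B$, and $D(o)=0$.

Apply (1) with $t=4d\ln n$. Except with probability $O(n^{-4d})$, there are $O(dq)$ relevant goods and $\sum_oD(o)\ge-\tilde O(d\sqrt q)$. There are at most $n^{2d}$ pairs $(A,B)$ of size $d$, so w.h.p. both facts hold for all pairs.

Now take the shifts of Lemma 2, and define
$$\hat y(o)=\min_{i\in\mathcal N}(\kappa_i(o)+\alpha_i),\qquad\hat y^*(o)=\min_{i\notin A}(\kappa^*_i(o)+\alpha_i).$$
For a good that is not relevant, both shifted minima are still attained outside $A\cup B$, so they are equal. For a relevant good, $\hat y^*(o)-\hat y(o)\ge D(o)-\Delta$, because $y(o)\le Y$. Hence $\hat y^*(\mathcal O)\ge\hat y(\mathcal O)-\tilde O(d\sqrt q)$. On the other hand,
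$$\hat y(\mathcal O)=\sum_{i}\big(\kappa_i(\pi_i)+\alpha_ik_i\big),\qquad\hat y^*(\mathcal O)\le\sum_{i\notin A}\big(\kappa^*_i(\pi^*_i)+\alpha_i|\pi^*_i|\big).$$
The contributions of the shifts to these two sums differ by at most $d(q+1)\Delta=\tilde O(d\sqrt q)$. The lemma follows. ∎

## B Non-existence of group envy-free allocations

In this part, $\tau\in[0,1]^{\mathcal N}$ denotes a vector of thresholds and $|\tau|$ is the sum of its entries. We say that $\tau$ *misses* a good $o$ if $\ell_i(o)>\tau_i$ for every $i$. A given good is missed with probability at most $e^{-|\tau|}$. Both proofs use the following uniform bound.

**Lemma 9.** *W.h.p., for every $j\le n$, every $\tau$ with at most $j$ non-zero entries and $|\tau|\ge1$ misses at most $\Phi_j(|\tau|)$ goods, where*
$$\Phi_j(z)=3me^{-z/4}+\frac{20j\ln n}{z}.$$

*Proof.* Round the entries of $\tau$ down to multiples of $1/(2n)$. The rounded vector misses at least as many goods, and its sum $z$ is at least $|\tau|/2$. For $k=\lceil\Phi_j(2z)\rceil$, it misses $k$ or more goods with probability at most
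$$(eme^{-z}/k)^k\le e^{-zk/2}\le n^{-5j}.$$
There are at most $n^{3j}$ rounded vectors, and $\Phi_j$ is decreasing. A union bound concludes the proof. ∎

### B.1 Proof of Lemma 7

We set
$$\eta=\frac\varepsilon{10},\quad\beta=\frac\eta{10},\quad s'=s+\lceil\beta s\rceil,\quad K=\frac ns,\quad L=20\ln K,\quad\xi=L^{-3},\quad J=\Big\lfloor\frac{\mu n}{s'}\Big\rfloor.$$
By choosing $\delta$ small, we make $K$ and $L$ larger than any required function of $\varepsilon$. Note that $L\le20\ln n$ and $J\ge\mu K/4$.

*Step 1: bad goods.* Call a good *bad for $P$* if fewer than $\eta|P|/2$ agents of $P$ have loss at most $\eta$ on it. For fixed $P$, this has probability at most $e^{-\eta\mu n/8}$. The probability that some $P$ has more than $\ln n$ bad goods is thus at most $2^n(me^{-\eta\mu n/8})^{\ln n}=o(1)$. Let $Z$ be the set of goods that are bad for $P$.

Choose $J$ disjoint groups of size $s'$ in $P$ at random. Since $s\ge\ln^Cn$, Chernoff's bound for sampling without replacement shows that some choice has the following property:

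(G1) For every good outside $Z$, every group contains at least $\eta s/4$ agents with loss at most $\eta$ on it.

*Step 2: a typical group.* We show that w.h.p., for every family of $J$ disjoint groups of size $s'$ and every set $X$ of $s(q+1)$ goods, some group $G$ of the family satisfies:

(G2) Every $\tau$ supported on $G$ misses at most $|X|(e^{-|\tau|}+\xi)$ goods of $X$.

Rounding $\tau$ down to multiples of $n^{-2}$ increases $e^{-|\tau|}$ by at most $1/n\le\xi/2$. By Hoeffding's inequality, (G2) fails for fixed $G$ and $X$ with probability at most
$$(n^2+1)^{s'}e^{-\xi^2|X|/2}\le e^{-\xi^2|X|/4}.$$
Disjoint groups are independent, so all $J$ groups fail with probability at most $e^{-\xi^2|X|J/4}$. There are at most $(eK)^{|X|}$ sets $X$ and at most $n^n$ families. For large $K$ we have $\xi^2J\ge8\ln(eK)$. Moreover, $\xi^2|X|J\ge\xi^2\mu qn/4$, which is of larger order than $n\ln n$. The union bound therefore tends to 0.

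From now on, fix $X\subseteq\mathcal O\setminus Z$ of size $s(q+1)$, and a group $G\subseteq P$ satisfying (G1) and (G2).

*Step 3: slots.* Let $h(x)=\ln(1/x)+\eta/\sqrt x$ on $(0,1]$. Give each agent of $G$ one slot of *tolerance* $\eta$, and $q$ slots of tolerances $h(j/q)/s$ for $j=1,\dots,q$. A good *fits* a slot if the agent's loss on it is at most the tolerance.

All tolerances lie in $[\eta/s,\eta]$. Since $h$ is decreasing with integral $1+2\eta$, the tolerances of one agent add up to at most
$$\eta+\frac{1+2\eta}{1+\varepsilon/2}<1.$$
It is therefore enough to match $X$ perfectly to the slots of some $s$ agents of $G$. Call a set $Q$ of slots *deficient* if fewer than $|Q|$ goods of $X$ fit a slot of $Q$.

**Claim.** *If the set $I$ of owners of the slots in $Q$ satisfies $\beta s/2\le|I|\le s$, then $Q$ is not deficient.*

*Proof.* For $i\in I$, let $\tau_i$ be the largest tolerance among her slots in $Q$, and let $\tau_i=0$ otherwise. Write $z=|\tau|$, and extend $I$ to a set $I'\subseteq G$ of size $s$. Let $E$ be the number of slots of agents $i\in I'$ with tolerance above $\tau_i$. Then $|Q|\le|X|-E$. A good fits a slot of $Q$ exactly when $\tau$ does not miss it. So it suffices to show that $\tau$ misses at most $E$ goods of $X$.

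Let $\nu(x)=h^{-1}(x)$ for $x\ge\eta$, and $\nu(x)=1$ for $0\le x<\eta$. Then $\nu(x)\ge e^{\eta-x}$ for $x\ge\eta$, and $\nu(x)\ge\eta^2/(x+\eta)^2$ for all $x\ge0$. Put $V=\frac1s\sum_{i\in I'}\nu(s\tau_i)$. Counting slots gives $E\ge s(qV-1)$. Since $s\tau_i\ge\eta$ on $I$, Jensen's inequality gives
$$V\ge e^{-z+\eta|I|/s}\ge(1+\eta\beta/2)e^{-z}\qquad\text{and}\qquad V\ge\frac{\eta^2}{(z+\eta)^2}.$$
We distinguish three ranges of $z$.

- Let $z\le L$. The two bounds give $V-e^{-z}\ge\eta\beta V/3=\Omega(L^{-2})$, which is at least $\xi+3/q$. Hence $E\ge s(q+1)(e^{-z}+\xi)$, and (G2) applies.

- Let $L<z\le\ln^2n$. We have $m\le2sqK$ and $K\le e^{z/20}$. By Lemma 9, at most $6sqe^{-z/5}+20s\ln n/z$ goods are missed. Since $L$ is large and $q\ge\ln^Cn$, this is at most $sq\eta^2/(4z^2)-s\le E$.

- Let $z>\ln^2n$. By Lemma 9, only $o(s)$ goods are missed. If at least $\eta s/8$ agents of $I'$ have $\tau_i<\eta$, then $E\ge\eta s/8$, which is enough. Otherwise, fewer than $\eta s/8+\lceil\beta s\rceil<\eta s/4$ agents of $G$ have $\tau_i<\eta$. By (G1), no good of $X$ is then missed. ∎

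*Step 4: the matching.* Take a maximal family of deficient sets whose owner sets are pairwise disjoint and each of size less than $\beta s/2$. Every non-empty union of these sets is deficient. The family has fewer than $\beta s/2$ owners in total, since otherwise some union would have between $\beta s/2$ and $\beta s$ owners, contrary to the Claim.

Choose $s$ agents of $G$ who are not among these owners. By the Claim and by maximality, no set of their slots is deficient. Hall's marriage theorem gives the required perfect matching. ∎

### B.2 Proof of Lemma 8

We use the standard rounding result that, for additive goods, a fractional allocation can be made integral so that each agent loses at most the value of one good (Lenstra et al., 1990; Bezáková and Dani, 2005). It thus suffices to meet the targets $v_i$ fractionally.

By the separating hyperplane theorem, it is enough to prove the following. For all weights $\lambda_i\ge0$ on $S$ with $\max_i\lambda_i=1$, the prices $p(o)=\max_{i\in S}\lambda_iu_i(o)$ satisfy
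$$p(X)\ge\sum_{i\in S}\lambda_iv_i.\tag{9}$$

W.h.p. every agent values at most $\mu m/2$ goods below $\mu/3$. Then $p(X)\ge\mu|X|/6$. We also assume the conclusion of Lemma 9. Since $q\ge\ln^Cn$, there is a constant $L=L(\mu)\ge1$ with
$$\Phi_n(L)\le\mu m/2\qquad\text{and}\qquad\int_L^n\Phi_n(z)\,dz\le\mu m/2.$$

Define the convex, non-increasing function
$$g(x)=\sum_{i:\lambda_i>0}(1-x/\lambda_i)^+,$$
and let $t\ge0$ be smallest with $g(t)\le L+1$. Since $\sum_i(\lambda_i-t)^+\le g(t)$,
$$\sum_i\lambda_iv_i\le t(|X|-\mu n)+3q(L+1).\tag{10}$$

If $t\le\mu/12$, then $p(X)\ge t|X|+\mu^2m/12$. For large $n$ this exceeds the right side of (10), and (9) holds.

If $t>\mu/12$, then $t\mu n\ge3q(L+1)$ for small $\delta$. It remains to show that $p(X)\ge t|X|$. We have $g(t)=L+1$. Let $a>0$ satisfy $g(t+a)=L$. A good with $p(o)<x$ is missed by the thresholds $(1-x/\lambda_i)^+$, taken to be 0 for agents without positive weight. Hence, for $0\le x\le t+a$, at most $\Phi_n(g(x))$ goods have price below $x$.

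In particular, at least half of the goods in $X$ have price at least $t+a$, so
$$\sum_{o\in X}(p(o)-t)^+\ge a|X|/2.$$
By convexity, $|g'|\ge1/a$ almost everywhere on $[0,t]$. Therefore
$$\sum_{o\in X}(t-p(o))^+\le\int_0^t\Phi_n(g(x))\,dx\le a\int_L^n\Phi_n(z)\,dz\le a|X|/2.$$
Subtracting the two bounds gives $p(X)\ge t|X|$, which proves (9). ∎
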